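# Tight Envy Bounds in Graphical Cake Cutting: Factor 2 for Stars and Additive 1/3 for All Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dividing the edges of a connected graph into connected shares among agents with additive valuations, where vertices may be shared. For non-identical valuations, Yuen and Suksompong obtained a multiplicative envy bound of $3+\epsilon$ on star graphs and an additive bound of $1/2$ on general graphs. We replace both by the optimal constants. Every star admits a $2$-envy-free allocation, and no smaller factor can be guaranteed for any number of agents $n\ge2$. This is an existence theorem, proved by a fixed-point argument, and it extends to all graphs whose edges split into trails starting at a common vertex. For general graphs, we give a polynomial-time algorithm with additive envy at most $1/3$, which is optimal for every even number of agents.

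## 1 Introduction

In cake cutting, a heterogeneous divisible resource must be split among agents who disagree about the value of its parts. A central goal is *envy-freeness*: each agent should like her own piece at least as much as any other. When the cake is an interval, this can always be achieved with connected pieces (Stromquist, 1980; Su, 1999).

Resources such as road networks are not intervals. To capture them, Bei and Suksompong (2021) proposed *graphical cake cutting*, in which the cake consists of the edges of a connected graph. Connectivity now conflicts with envy-freeness. If two agents divide a star with three equally valuable edges, one of them receives two entire edges. The other then envies her by a factor of at least $2$ and by an amount of at least $1/3$.

Yuen and Suksompong (2023) asked how little envy can be guaranteed. For identical valuations they essentially matched this example, with a factor of $2$ on stars and $2+\epsilon$ on general graphs. For non-identical valuations their bounds were weaker: a factor of $3+\epsilon$ on stars and an amount of $1/2$ on general graphs. We show that the three-edge example is the worst case for these two questions as well.

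### 1.1 Our Results

Throughout, valuations are additive and normalized to $1$, the entire cake must be allocated, every share must be connected, and vertices may be shared. An allocation is *$\alpha$-additive-EF* if all envy is bounded by the amount $\alpha$, and *$\alpha$-EF* if it is bounded by the factor $\alpha$.

In Section 3, we compute a $1/3$-additive-EF allocation of any graph in polynomial time. The output also has envy ratio at most $3$, although the point of the theorem is the additive constant together with the running time. We show that $1/3$ cannot be improved for any even number of agents.

In Section 4, we prove our main result: every star admits a $2$-EF allocation. Thus, on stars, disagreement among the agents does not increase the worst-case envy ratio. The result extends to every graph whose edges can be partitioned into trails starting at one vertex, including every graph with a vertex adjacent to all others. The proof uses Brouwer's theorem and, unlike that of the $3+\epsilon$ bound, does not yield a polynomial-time algorithm.

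| | Yuen and Suksompong | This paper | Lower bound |
|---|---|---|---|
| **General graphs** (additive) | $1/2$, polynomial time | $1/3$, polynomial time (Thm. 2) | $1/3$ for every even $n$ (Prop. 3) |
| **Star graphs** (multiplicative) | $3+\epsilon$, polynomial time | $2$, existence (Thm. 4) | $2$ for every $n\ge2$ |

*Table 1: Envy bounds for $n$ agents with possibly non-identical valuations.*

### 1.2 Further Related Work

Bei and Suksompong (2021) showed that $1/(2n-1)$ is the best value that can be guaranteed to each agent in a graphical cake. Igarashi and Zwicker (2024) studied envy-freeness when vertices cannot be shared, and Deligkas et al. (2022) the complexity of deciding whether an envy-free allocation exists. Maximin share guarantees were obtained by Elkind et al. (2021) and Bei et al. (2026). Efficient approximations of envy-freeness for the interval are due to Arunachaleswaran et al. (2019), Goldberg et al. (2020), and Barman and Kulkarni (2023).

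Our proofs borrow several ideas. Section 3 iterates the two-agent cut-and-choose protocol of Bei and Suksompong (2021). In Section 4, cutting edges from their leaves and bundling the remaining stubs comes from Yuen and Suksompong's algorithm for identical valuations. Knives that temporarily hide an item were used for indivisible goods on a path by Bilò et al. (2022) and Igarashi (2023). Fixed points over agents' weights appear in cake cutting in the work of Weller (1985), and our fixed-point lemma builds on the cubical Sperner argument of Kuhn (1960).

## 2 Preliminaries

We use the model of Yuen and Suksompong (2023). The cake is a finite connected graph $G$, each edge of which is a copy of $[0,1]$. A *share* is a connected finite union of closed intervals of edges. Two shares count as *disjoint* if they have only finitely many common points.

The set of agents is $N=[n]=\{1,\dots,n\}$, where $n\ge2$. Agent $i$ has a nonnegative additive valuation $\mu_i$ with $\mu_i(G)=1$. Valuations are divisible, so points have value zero and the value of an interval is continuous in its endpoints. Algorithms access valuations through the cut and evaluation queries of Robertson and Webb (1998).

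An *allocation* is a list $(A_1,\dots,A_n)$ of pairwise disjoint shares covering $G$. It is

- *$\alpha$-additive-EF* if $\mu_i(A_j)\le\mu_i(A_i)+\alpha$ for all $i,j\in N$;
- *$\alpha$-EF* if $\mu_i(A_j)\le\alpha\,\mu_i(A_i)$ for all $i,j\in N$.

We need the following single-agent case of Lemma 2 of Yuen and Suksompong (2023), which refines a lemma of Bei and Suksompong (2021).

**Lemma 1.** *Given a share $H$, an agent $i$, and $0<\beta\le\mu_i(H)$, one can partition $H$ in polynomial time into two shares, the first of which is worth at least $\beta$ and less than $2\beta$ to $i$.*

In particular, for $\beta=\mu_i(H)/3$, both parts are worth at least $\mu_i(H)/3$ to $i$.

## 3 General Graphs

Our algorithm maintains a partition of the whole cake into shares held by distinct agents. A share is a *favorite* of an agent if she values no share of the current partition more highly. A share is cut only when it is a favorite of two agents.

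**Algorithm SplitFavorite.** Give $G$ to agent $1$. While some agent $j$ has no share, let $P$ be a favorite of $j$, let $i$ be its holder, and do the following.

- **Transfer.** If $P$ is not a favorite of $i$, give $P$ to $j$, leaving $i$ without a share.
- **Split.** Otherwise, apply Lemma 1 to $P$ and $i$ with $\beta=\mu_i(P)/3$. Agent $j$ takes a part that she values most, and $i$ receives the other part.

**Theorem 2.** *For every graphical cake, an allocation that is both $1/3$-additive-EF and $3$-EF can be computed in time polynomial in $n$ and the size of $G$.*

*Proof.* Favorites have positive value, so every split is well-defined. Transfers leave the partition unchanged, and each one increases the number of shares that are favorites of their holders. There are therefore fewer than $n$ consecutive transfers. The algorithm stops after $n-1$ splits, so it runs in polynomial time.

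Fix an agent $i$, and consider the last transfer or split in which she receives a share. Let $\mathcal P$ be the partition just before that step, let $P$ be the share transferred or split, and put $q=\mu_i(P)$. Then $P$ is a favorite of $i$ in $\mathcal P$, and her final share satisfies $A_i\subseteq P$ and $\mu_i(A_i)\ge q/3$.

The final allocation refines $\mathcal P$. Hence every final share is worth at most $q$ to $i$, which gives $3$-EF. For the additive bound, let $j\ne i$. If $A_j\subseteq P$, then $\mu_i(A_j)\le2q/3$, and the envy is at most $q/3\le1/3$. Otherwise $A_j$ lies in another member of $\mathcal P$, so
$$\mu_i(A_j)-\mu_i(A_i)\le\min\{q,1-q\}-\frac q3\le\frac13,$$
where the middle expression is maximized at $q=1/2$. ∎

The three-edge star shows that $1/3$ is optimal for two agents. The obstacle persists as the number of agents grows.

**Proposition 3.** *For every even $n$, there is an instance with $n$ agents that has no $\alpha$-additive-EF allocation for any $\alpha<1/3$.*

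*Proof.* Let $n=2t$. Take a path $u_1,\dots,u_t$ and attach three pendant edges to each $u_s$. Agents $2s-1$ and $2s$ value each pendant edge at $u_s$ uniformly at $1/3$, and value nothing else.

Given an allocation, assign each leaf to an agent whose share contains it. If an agent is assigned two leaves adjacent to $u_s$, her share contains both pendant edges. At least one of agents $2s-1$ and $2s$ then envies her by at least $1/3$.

Otherwise, an agent assigned $r$ leaves owns at least $r-1$ entire edges of the path. Summing over the agents gives $3t-n\le t-1$, which is false. ∎

## 4 Star Graphs

Let $G$ be a star with center $v$ and edges $e_1,\dots,e_m$.

**Theorem 4.** *Every instance whose graph is a star admits a $2$-EF allocation.*

As Yuen and Suksompong (2023) observed, no smaller factor can be guaranteed for any $n$. For example, take identical valuations and $n+1$ equally valuable edges. Some agent receives two leaves and hence two entire edges, so some other agent receives at most the value of one edge.

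To prove the theorem, we rescale the valuations by a weight vector $w$ and define the *size* of a finite union of intervals $S$ as
$$f(S)=\max_{i\in N}w_i\,\mu_i(S).$$
Size is monotone and subadditive. We look for weights and an allocation in which every share has size at most $2$ and weighted value at least $1-\epsilon$ to its owner.

For each $w$, we cut the star into pieces and let agents claim them. A fixed-point lemma finds weights at which every agent has exactly one claim. It also provides a second way of breaking ties at the same weights that produces fewer claims. This second conclusion will guarantee enough room to distribute the unclaimed cake.

### 4.1 A Fixed-Point Lemma

Let $W=[0,R]^n$ with $R>0$. A *decision* is a finite set of options, each *valid* on a closed subset of $W$, such that some option is valid at every point. Given finitely many decisions, a *plan* selects one option for each. A plan is valid at $w$ if all its options are.

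**Lemma 5.** *Suppose that every plan $d$ that is valid somewhere is assigned a vector $z(d)\in\mathbb Z_{\ge0}^n$, and that the following hold.*

*(a) If $d$ and $d'$ are valid at a common point and differ in one decision, then $\sum_i\max\{0,z_i(d')-z_i(d)\}\le1$.*

*(b) If $d$ is valid at a point with $w_i=0$, then $z_i(d)=0$.*

*(c) If $d$ is valid at a point with some coordinate equal to $R$, then $\sum_i z_i(d)\ge n$.*

*Then there are plans $d,d'$, valid at a common point, with $z(d)=(1,\dots,1)$ and $\sum_i z_i(d')<n$.*

*Proof.* Consider the finite family consisting of all validity sets and all facets of $W$. By compactness, there is $\eta>0$ such that, whenever some members of this family all meet a set of $\ell_\infty$-diameter at most $\eta$, they have a common point. Choose an integer $K\ge R/\eta$.

Number the decisions $0,\dots,M-1$. For each decision, fix a rule selecting a valid option at every point of $W$. We apply these rules on staggered grids. For $x\in\{0,\dots,KM\}^n$, let $d(x)$ be the plan in which decision $s$ is made at the point $w^s(x)\in W$ given by
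$$w^s_i(x)=\frac RK\left\lfloor\frac{x_i+s}{M}\right\rfloor .$$
Increasing one coordinate of $x$ by $1$ changes $w^s(x)$ for exactly one $s$. It therefore changes at most one decision of $d(x)$.

Give $x$ the color $0$ if $\sum_i z_i(d(x))<n$. Otherwise, give it a color $i\in N$ maximizing $z_i(d(x))$. If $x_i=0$, all the points $w^s(x)$ lie on the facet $w_i=0$. By the choice of $\eta$, the plan $d(x)$ is then valid somewhere on that facet, so (b) shows that $x$ does not have color $i$. In the same way, (c) shows that $x$ does not have color $0$ if some $x_i=KM$.

Take Kuhn's triangulation of $[0,KM]^n$. Each of its $n$-simplices has integer vertices $x^0,\dots,x^n$ in a unit cube, with consecutive vertices differing by a unit vector. Map a vertex $x$ of color $0$ to $x+(1,\dots,1)$, and a vertex of color $i\in N$ to $x$ minus the $i$th unit vector. All images lie in $[0,KM]^n$, so the piecewise affine extension has a fixed point by Brouwer's theorem. A convex combination of these $n+1$ displacement vectors can vanish only if it uses all of them. Hence some simplex $x^0,\dots,x^n$ carries all $n+1$ colors.

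The points $w^s(x^b)$, over all $s$ and $b$, are within distance $R/K$ of one another. Thus the plans $d(x^0),\dots,d(x^n)$ are valid at a common point. Let $x^a$ have color $0$, and set $d'=d(x^a)$. Applying (a) to the $n$ steps of the sequence, each directed away from $x^a$, gives
$$\sum_{i\in N}\max_b z_i(d(x^b))\le\sum_{i\in N}z_i(d')+n\le2n-1.$$
So some $i$ satisfies $z_i(d(x^b))\le1$ for all $b$. Let $d$ be the plan at the vertex of color $i$. The largest entry of $z(d)$ is at most $1$, and its entries sum to at least $n$. Therefore $z(d)=(1,\dots,1)$. ∎

### 4.2 Slices, Groups, and Claims

Fix $\epsilon\in(0,1)$, and set $\delta=\epsilon/(4m)$ and $R=n+m$. Identify each edge with $[0,1]$, placing its leaf at $0$ and $v$ at $1$. For $0\le a\le b$, let $e_k[a,b]$ be the interval of $e_k$ from $\min\{a,1\}$ to $\min\{b,1\}$. We construct the decisions in three phases, suppressing the dependence on $w$ in the notation.

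**Phase 1: Slice the edges.** For each $k$, let $c_{k,0}=0$. For $\ell\ge1$, let $c_{k,\ell}$ be the solution $c>c_{k,\ell-1}$ of
$$f(e_k[c_{k,\ell-1},c])+\delta\,(c-c_{k,\ell-1})=1 .$$
The left side is jointly continuous in all its variables and increases strictly from $0$ to infinity in $c$. Hence $c_{k,\ell}$ is unique and continuous in $w$. Writing $T_{k,\ell}=e_k[c_{k,\ell-1},c_{k,\ell}]$, we have
$$f(T_{k,\ell})\le1,\qquad\text{and}\qquad f(T_{k,\ell})\ge1-\delta>1-\epsilon\ \text{ if }c_{k,\ell}\le1.\tag{1}$$

A *count* $p\ge0$ is valid for $e_k$ if $c_{k,p}\le1\le c_{k,p+1}$. The sizes of disjoint intervals sum to at most $\sum_iw_i\le nR$. By (1), $c_{k,p}\le1$ therefore implies $p\le L:=2nR$, so a valid count exists in $\{0,\dots,L\}$. If the valid count is not unique, then the valid counts are $p-1$ and $p$, where $c_{k,p}=1$.

**Phase 2: Group the edges.** We place knives on an auxiliary line on which $e_k$ occupies $[3k-3,3k]$. For $0\le x\le y$, define
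$$\lambda_k(x,y)=\max\bigl\{0,\ \min\{1,\ (3k-2)-x,\ y-(3k-1)\}\bigr\},\qquad U(x,y)=\bigcup_{k=1}^m e_k[1-\lambda_k(x,y),1].$$
Thus a knife in the middle third of $[3k-3,3k]$ hides $e_k$ from both sides. Let $y_0=0$, and for $j\ge1$ let $y_j$ be the solution $y>y_{j-1}$ of
$$f(U(y_{j-1},y))+\delta\,(y-y_{j-1})=1 .$$
As before, $y_j$ is unique and continuous in $w$. Put $U_j=U(y_{j-1},y_j)$, so that $f(U_j)\le1$.

Let $J$ be the number of indices $j\ge1$ with $y_j<3m$. For each such index,
$$f(U_j)\ge1-3m\delta>1-\epsilon .\tag{2}$$
In particular, some $k$ satisfies $y_{j-1}<3k-2$ and $y_j>3k-1$. No $k$ does so for two indices $j$, so $J\le m$.

For $j\in[m+1]$, a set of edges $I$ is a valid *$j$th group* if

- every $e_k\in I$ satisfies $y_{j-1}\le3k-2$ and $y_j\ge3k-1$, and
- every $e_k\notin I$ satisfies $y_{j-1}\ge3k-2$ or $y_j\le3k-1$.

These are closed conditions on $w$, and some $I$ always meets them. Call $e_k$ *marked* if some $y_j$ lies in the open interval $(3k-3,3k)$. At most $J$ edges are marked.

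**Lemma 6.** *The following hold at every $w\in W$.*

*(i) Valid groups with different indices have no common edge, and those with index greater than $J+1$ are empty.*

*(ii) A valid group contains at most two marked edges.*

*(iii) For each unmarked edge, there is $j\le J+1$ such that the edge belongs to every valid $j$th group and is contained in $U_j$. Its only valid count is $0$.*

*(iv) For $j\le J$, the union of the edges in a valid $j$th group has size greater than $1-\epsilon$.*

*Proof.* (i) If $e_k$ belonged to groups with indices $j<j'$, then $3k-1\le y_j\le y_{j'-1}\le3k-2$, which is impossible. For $j>J+1$ we have $y_{j-1}\ge3m$, so no edge qualifies.

(ii) If $e_k$ is marked and lies in a valid $j$th group, then $(3k-3,3k)$ contains $y_{j-1}$ or $y_j$.

(iii) If $e_k$ is unmarked, then $[3k-3,3k]\subseteq[y_{j-1},y_j]$ for some $j\le J+1$. Hence $e_k$ lies in every valid $j$th group and $\lambda_k(y_{j-1},y_j)=1$. Moreover, $f(e_k)\le f(U_j)\le1-3\delta$, so (1) gives $c_{k,1}>1$.

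(iv) The group contains every $e_k$ with $\lambda_k(y_{j-1},y_j)>0$, so the statement follows from (2). ∎

**Phase 3: Collect claims.** Agent $i$ is a valid *claimant* for a set $S$ if $w_i\mu_i(S)=f(S)\ge1-\epsilon$. The option "nobody" is valid if $f(S)\le1-\epsilon$. Our decisions are the following:

- two counts for each edge, as two separate decisions;
- a group $I_j$ for each $j\in[m+1]$;
- a claimant (or nobody) for $T_{k,\ell}$, for each $k\in[m]$ and $\ell\in[L]$;
- a separate claimant (or nobody) for $\bigcup_{e_k\in I}T_{k,p_k+1}$, for each nonempty set of edges $I$ and each vector $(p_k)\in\{0,\dots,L\}^I$.

By continuity, each option is valid on a closed set.

Consider a plan valid at $w$, and let $p_k$ be the larger of its two counts for $e_k$. The *slices* of $e_k$ are $T_{k,1},\dots,T_{k,p_k}$, and its *stub* is $T_{k,p_k+1}=e_k[c_{k,p_k},1]$. Every stub contains $v$ and has size at most $1$. We call $e_k$

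- *long* if $p_k\ge1$;
- *flush* if it is long and $c_{k,p_k}=1$, so that its innermost slice contains $v$ and its stub is $\{v\}$;
- *fresh* if its two counts differ.

Fresh edges are flush, and long edges are marked by Lemma 6(iii).

Each slice yields one *claim*, which belongs to the claimant selected for it. By (1), this claimant is an agent. The *bundle* of a group is the union of its stubs. A nonempty group yields one claim if it has no fresh edge and the plan selects an agent for its bundle. The claim then belongs to that agent, and we call the group *claimed*. All other groups are *unclaimed*. Let $z_i(d)$ be the number of claims of agent $i$ under plan $d$.

The purpose of having two counts is to prevent a single change from both creating a slice and giving a bundle a new claimant.

**Lemma 7.** *The vectors $z(d)$ satisfy the hypotheses of Lemma 5.*

*Proof.* For (a), changing a group affects only that group's claim. Changing a claimant affects at most one claim, since the groups are disjoint.

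Suppose that a count of $e_k$ changes, so that its valid counts are $p-1$ and $p$. The edge is fresh in exactly one of the two plans. In that plan it has $p$ slices, and its group, if any, is unclaimed. If both counts equal $p$ in the other plan, the plans differ at most in the group's claim. If both equal $p-1$, passing to the other plan removes one slice claim and adds at most one group claim. In either direction, at most one claim is added.

Condition (b) holds because a claimant has positive weight. For (c), suppose that $w_i=R$. The cake then has size at least $n+m$. It is covered by the slices and $m$ stubs, each of size at most $1$, so there are at least $n$ slices. ∎

### 4.3 Completing the Allocation

By Lemmas 5 and 7, we may fix $w$ and plans $d,d'$ valid at $w$ such that every agent has exactly one claim under $d$, while $d'$ has fewer than $n$ claims. Unless stated otherwise, all terms refer to $d$.

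An edge is *loose* if it lies in no group. Loose edges are marked by Lemma 6(iii). A *unit* is either a loose edge or one of the groups $I_1,\dots,I_{J+1}$, so every edge lies in exactly one unit.

For a given group, let $B$ be its bundle, $X$ the union of its unmarked edges, $\kappa$ its number of marked edges, and $h$ its number of long edges. By Lemma 6, we have $h\le\kappa\le2$ and $f(X)\le1$, and $B$ is the union of $X$ and $\kappa$ stubs.

**Phase 4: Form shares.** Give each slice to its claimant. Then treat each unit as follows, setting some parts aside as *scraps*.

- **A claimed group.** If $f(B)\le2$, give $B$ to its claimant. Otherwise $\kappa=2$. Make the stub of one marked edge a scrap, and give the other stubs to the claimant. Their union has size at most $2$, and its weighted value to her is at least $f(B)-1>1$.
- **An unclaimed group with a fresh edge.** Append the stub of each long edge to that edge's innermost slice. Make scraps of $X$ (if nonempty) and of each of the remaining $\kappa-h$ stubs of marked edges.
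- **An unclaimed group without a fresh edge.** Here $f(B)\le1-\epsilon$. If $h\ge1$, append all of $B$ to the innermost slice of one long edge of the group. If $h=0$, make $B$ a scrap (if nonempty).
- **A loose edge.** If it is long, append its stub to its innermost slice. Otherwise, make the edge a scrap.

Every agent now holds one connected share, of size at most $2$ and of weighted value at least $1-\epsilon$ to her. The rest of the cake consists of the scraps. Each scrap is connected, contains $v$, and has size at most $1$.

Call an agent's share a *host* if it contains $v$ and has size at most $1$. Any host can absorb any one scrap.

**Lemma 8.** *There are at least as many hosts as scraps.*

*Proof.* Let the *balance* $b$ of a unit be its number of scraps minus its number of hosts. We first record three bounds.

1. *A claimed group has $b\le\kappa-1$. It has $b\le\kappa-2$ if it contains a flush edge, or if $\kappa\ge1$ and $f(B)\le\kappa$.* Indeed, for $\kappa=0$ the bundle is a host, for $\kappa\le1$ there is no scrap, and for $\kappa=2$ there is at most one. The innermost slice of a flush edge is an additional host. If $f(B)\le\kappa=1$, the bundle is a host, and if $f(B)\le\kappa=2$, there is no scrap.

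2. *An unclaimed group with $h\ge1$ has $b\le\kappa-h$.* If it has a fresh edge, that edge's innermost slice is a host and there are at most $1+\kappa-h$ scraps. Otherwise there is no scrap.

3. *Every other unit has $b\le1$, and a long loose edge has $b\le0$.*

We also use the following observation, which applies to both $d$ and $d'$.

$(*)$ *An unclaimed group with index $j\le J$ contains a long edge.*

Otherwise it has no fresh edge and its bundle is the union of its edges. By Lemma 6(iv), the bundle then has size greater than $1-\epsilon$, so the group is claimed.

Assign an *allowance* of $\kappa-1$ to each of $I_1,\dots,I_J$, of $\kappa+1$ to $I_{J+1}$, and of $1$ to each loose edge. By the three bounds and $(*)$, no balance exceeds its allowance. The allowances sum to
$$(\text{number of marked edges})-J+1\le1 .$$

Suppose that scraps outnumber hosts. Then **every balance equals its allowance**. In particular, no loose edge is long, and $I_{J+1}$ is unclaimed and has no long edge. All $n$ claims of $d$ therefore come from the groups $I_1,\dots,I_J$ and the slices of their edges. We show that $d'$ has at least as many claims, which is a contradiction.

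Use primes for objects belonging to $d'$, and put $E_j=I_j\cup I'_j$ for $j\le J$. By Lemma 6(i), these sets are pairwise disjoint, and every edge of $I'_j\setminus I_j$ is loose under $d$, hence not long under $d$. The *claims on $E_j$* of either plan are its slice claims on edges of $E_j$, together with the claim of its $j$th group, if any. Suppose that $d'$ has fewer claims than $d$ on some $E_j$. Let $B$, $\kappa$, and $h$ refer to $I_j$, and let $B'$ be the bundle of $I'_j$.

**Case 1: $I_j$ is claimed.** Since $b=\kappa-1$, bound 1 shows that no edge of $I_j$, and hence none of $E_j$, is flush under $d$. An edge with $p'_k<p_k$ would be flush under $d$, so $p'_k\ge p_k$ throughout $E_j$. As $d'$ has fewer claims on $E_j$, it follows that $p'_k=p_k$ throughout $E_j$ and that $I'_j$ is unclaimed.

Consequently no edge of $I'_j$ is flush under $d'$. None is fresh, so $f(B')\le1-\epsilon$. By $(*)$, some edge of $I'_j$ is long under $d'$. It is then long under $d$ too, so it is a marked edge of $I_j\cap I'_j$, and $\kappa\ge1$.

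All edges of $I_j\setminus I'_j$ are marked by Lemma 6(i) and (iii), so there are at most $\kappa-1$ of them. Their stubs, together with $B'$, cover $B$. Thus
$$f(B)\le f(B')+\kappa-1\le\kappa .$$
Bound 1 now gives $b\le\kappa-2$, a contradiction.

**Case 2: $I_j$ is unclaimed.** Since $b=\kappa-1$, observation $(*)$ and bound 2 give $h=1$. Let $e_k$ be the long edge, so that $d$ has exactly $p_k$ claims on $E_j$. We have $p'_k\ge p_k-1$. As $d'$ has fewer claims on $E_j$, it follows that $p'_k=p_k-1$, that no other edge of $E_j$ is long under $d'$, and that $I'_j$ is unclaimed.

By $(*)$, we must have $e_k\in I'_j$. Since $c_{k,p_k-1}<c_{k,p_k}\le1$, this edge is not flush under $d'$. Hence $I'_j$ has no fresh edge under $d'$, and $f(B')\le1-\epsilon$. But $B'$ contains the stub of $e_k$ under $d'$, which is $T_{k,p_k}$ and has size greater than $1-\epsilon$ by (1). This is again a contradiction.

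Summing over $j\le J$, we conclude that $d'$ has at least $n$ claims, contrary to its choice. ∎

We can now prove the main theorem.

*Proof of Theorem 4.* By Lemma 8, we may append the scraps to distinct hosts. The shares remain connected, since hosts and scraps contain $v$, and their sizes remain at most $2$. The resulting allocation satisfies
$$w_i\mu_i(A_i)\ge1-\epsilon\qquad\text{and}\qquad w_i\mu_i(A_j)\le2\qquad\text{for all }i,j\in N.$$
It is therefore $\frac{2}{1-\epsilon}$-EF.

Now let $\epsilon$ tend to $0$ along a sequence. A share of a star is either an interval of one edge or a set of the form $\bigcup_ke_k[a_k,1]$. Pass to a subsequence along which each agent's share keeps the same form (and the same edge, in the first case) and all endpoints converge. The limiting sets have these forms too, so they are shares.

On each edge, the agents' intervals have total length $1$ and pairwise intersections of length $0$. Both properties persist in the limit, so the limiting shares form an allocation. By continuity of the valuations, it is $2$-EF. ∎

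### 4.4 Beyond Stars

Recall that a *trail* is a walk that repeats no edge.

**Corollary 9.** *If the edges of $G$ can be partitioned into trails that all start at the same vertex, then every instance on $G$ admits a $2$-EF allocation. This holds in particular if some vertex of $G$ is adjacent to all others.*

*Proof.* Form a star with one edge for each trail, and map each edge along its trail, sending the center to the common starting vertex. This map onto $G$ is continuous and is one-to-one outside a finite set. Pull the valuations back to the star and apply Theorem 4. The images of the shares form an allocation of $G$ with the same values.

Now suppose that $v$ is adjacent to all other vertices. By Euler's theorem, the edges of each nontrivial component of $G-v$ either form one closed trail or split into trails that pair up its odd-degree vertices. All these trails have distinct starting vertices, so we can prepend to each a different edge from $v$. Every unused edge at $v$ forms a trail on its own. ∎

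## 5 Conclusion and Future Work

For non-identical valuations, we have shown that the optimal multiplicative envy bound on stars is $2$, and that the optimal additive bound over all graphs and all numbers of agents is $1/3$. The latter is attainable in polynomial time.

We have not determined the optimal multiplicative bound for general graphs, which lies between $2$ and $3$. Our proof for stars relies on every host touching every scrap, and this fails in trees with several branching vertices. It would also be interesting to know whether a $(2+\epsilon)$-EF allocation of a star can be computed in polynomial time, and whether the additive bound can be improved when the number of agents is odd.

## References

- E. R. Arunachaleswaran, S. Barman, R. Kumar, and N. Rathi. Fair and efficient cake division with connected pieces. *WINE*, 2019.
- S. Barman and P. Kulkarni. Approximation algorithms for envy-free cake division with connected pieces. *ICALP*, 2023.
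- X. Bei, H. Hummel, and W. Suksompong. Ordinal maximin guarantees in graphical cake cutting. arXiv:2612.14111, 2026.
- X. Bei and W. Suksompong. Dividing a graphical cake. *AAAI*, 2021. arXiv:1910.14129.
- V. Bilò, I. Caragiannis, M. Flammini, A. Igarashi, G. Monaco, D. Peters, C. Vinci, and W. S. Zwicker. Almost envy-free allocations with connected bundles. *Games and Economic Behavior*, 2022.
- A. Deligkas, E. Eiben, R. Ganian, T. Hamm, and S. Ordyniak. The complexity of envy-free graph cutting. *IJCAI*, 2022.
- E. Elkind, E. Segal-Halevi, and W. Suksompong. Graphical cake cutting via maximin share. *IJCAI*, 2021.
- P. W. Goldberg, A. Hollender, and W. Suksompong. Contiguous cake cutting: Hardness results and approximation algorithms. *Journal of Artificial Intelligence Research*, 2020.
- A. Igarashi. How to cut a discrete cake fairly. *AAAI*, 2023.
- A. Igarashi and W. S. Zwicker. Fair division of graphs and of tangled cakes. *Mathematical Programming*, 2024.
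- H. W. Kuhn. Some combinatorial lemmas in topology. *IBM Journal of Research and Development*, 1960.
- J. Robertson and W. Webb. *Cake-Cutting Algorithms: Be Fair If You Can*. A K Peters, 1998.
- W. Stromquist. How to cut a cake fairly. *American Mathematical Monthly*, 1980.
- F. E. Su. Rental harmony: Sperner's lemma in fair division. *American Mathematical Monthly*, 1999.
- D. Weller. Fair division of a measurable space. *Journal of Mathematical Economics*, 1985.
- S. M. Yuen and W. Suksompong. Approximate envy-freeness in graphical cake cutting. *IJCAI*, 2023. Full version: arXiv:2304.11659.
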